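# When does bubble sort forget serial dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply $k$ iterations of bubble sort to $n$ observations of a stationary time series. We ask for which $k$ the resulting ordering can still be told apart from that of an iid sample. The sort finishes when $n-k$ is of order $\sqrt n$, but dependence can be forgotten much earlier, at a time set by the joint lower tail of two observations. For a Gaussian autoregression with coefficient $\rho>0$ the threshold is $n-k\asymp n^{2/(3+\rho)}(\log n)^{\rho/(3+\rho)}$. For typical hidden Markov models it is $n-k\asymp n^{2/3}$. We determine the limiting total variation profile for a general class of mixing sequences, and show that optimal tests need only the jump heights of the empirical bubble sort curve.

## 1 Introduction

A basic task in nonparametric statistics is to decide whether observations $X_1,\dots,X_n$ of a stationary sequence are independent. With the continuous marginal cdf $F$ left unspecified, the hypotheses are
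$$H_0:\ X_i\text{ iid}\qquad\text{vs.}\qquad H_1:\ X_i\text{ serially dependent}.$$
Bisewski, Jansen and Nazarathy [5] proposed to base tests on partially sorted data. They stop bubble sort after about $\beta n$ iterations and form the *empirical bubble sort curve*, which is the ecdf of the running maximum of the array. Their statistic $\hat D_n^\beta$ is $\sqrt n$ times the uniform distance between this curve and its limit for iid data with a given marginal. It works well in their examples, but they report no consistent gain on autoregressive or hidden Markov data [5, Section 7].

This raises a question that comes before the choice of a statistic: how much evidence of dependence is left in a partially sorted array? Sorting never changes the order statistics, so the question concerns the ordering. Let $\pi_n$ be the permutation formed by the ranks of $X_1,\dots,X_n$, and let $\pi_n^0$ be a uniform permutation. Let $\mathsf T$ be one iteration of bubble sort, which scans from left to right and swaps adjacent entries that are out of order. We study
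$$d_n(k)=d_{\rm TV}\big(\mathsf T^k\pi_n,\ \mathsf T^k\pi_n^0\big).$$
This is the largest difference between power and size that a test based on the ordering can achieve. It is nonincreasing in $k$ and vanishes at $k=n-1$. Since $F$ is unknown, no test that also uses the values can guarantee more (Lemma 3.5).

We find where $d_n$ falls from $1$ to $0$, and the shape of the fall. For a Gaussian AR(1) sequence with coefficient $\rho\in(0,1)$,
$$d_n(n-\lfloor\tau m_n\rfloor)\to1-\exp\big(-\tau^{(3+\rho)/(1+\rho)}\big),\qquad m_n=C_\rho\,n^{2/(3+\rho)}(\log n)^{\rho/(3+\rho)},$$
with an explicit constant $C_\rho$. The limit is attained by the test that rejects when the empirical bubble sort curve has a jump of height at least $3/n$. For $\sqrt n\ll n-k\ll m_n$, the array is still unsorted, yet its ordering is indistinguishable from that of iid data.

To see where the exponent comes from, put $m=n-k$. The observation $X_{k+j}$ is left below the running maximum roughly when $F(X_{k+j})<j/n$. Isolated events of this kind say little about dependence, but close pairs of them do. If two nearby observations both fall below the $t$-quantile with probability about $t^\kappa$, we expect about $m(m/n)^\kappa$ close pairs. This suggests the threshold $m\approx n^{\kappa/(\kappa+1)}$.

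The main work is to prove that nothing else is informative. The ordering reveals the ranks of polynomially many observations among the lowest $m$ values of the whole sample. At the threshold those values contain about $n/m$ close pairs, so the usual Chen–Stein bound for Poisson process approximation diverges. We instead use a smoothing estimate that comes from the Poisson Fock space isometry.

We now describe earlier work. The action of bubble sort on inversion tables, and its finishing time for iid input, are classical [12, Section 5.2.2]. The limit and fluctuations of the curve for iid input are in [5]. Defant [6], extending a computation of DiFranco, finds the permuton limit of the whole array. That limit depends only on the permuton limit of the input, so it is the same under all the hypotheses considered here. Tests based on records go back to [8], and records of dependent Gaussian sequences are studied in [7]. The papers [9, 10] quantify, in other models, the information in samples whose order has been discarded entirely. The reciprocal of $\kappa$ is the coefficient of tail dependence of Ledford and Tawn [14]. Our proofs use the generator approach to Poisson approximation [2], the isometry of [13], and the Hellinger process method [11]. We know of no earlier result on $d_n(k)$ for serially dependent input.

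Section 2 describes the tests and Section 3 states the results. Section 4 relates the ordering to a process of low exceedances, called the corner process. Section 5 shows that this process carries all the relevant information, and Section 6 computes its likelihood ratio. Section 7 completes the proofs. Section 8 treats Gaussian and hidden Markov sequences, and Section 9 concludes.

## 2 The Test Procedure

Throughout, $m=n-k$ and $L=2\lceil\log^2n\rceil$. For distinct data $x_1,\dots,x_n$ the procedure has four steps.

1. **Partial sorting.** Compute $y=\mathsf T^k(x_1,\dots,x_n)$.
2. **Stragglers.** Call position $j$ a *straggler* if $y_j<\max\{y_1,\dots,y_j\}$. A jump of height $h/n$ in the empirical bubble sort curve corresponds to a new running maximum followed by exactly $h-1$ stragglers. The successive jump heights therefore determine the stragglers.
3. **Pair counts.** For $\ell\ge1$, let $N_\ell$ be the number of $j$ such that $j$ and $j+\ell$ are both stragglers.
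4. **Test conclusion.** Compare the pair counts with their null distribution. In particular, the *close pair test* rejects $H_0$ when $N_1+\dots+N_L>0$.

Under $H_0$, the positions $j\le m$ are stragglers independently with probabilities $(j-1)/(k+j)$, and no other position is a straggler (Section 4). Tests of this form are thus distribution-free for every $n$.

## 3 Main Results

Let $(X_i)_{i\in\mathbb Z}$ be stationary with continuous marginal cdf $F$, and put $U_i=F(X_i)$. The letter $C$ denotes constants that may depend on the law of the sequence. We always make the following two assumptions, which hold in particular under $H_0$.

**(A1)** The total variation distance $b(\ell)$ between the joint law of $(U_i)_{i\le0}$ and $(U_i)_{i\ge\ell}$ and the product of their laws decays geometrically in $\ell$.

**(A2)** There is $q>2$ such that, for every $I\subset\mathbb Z$ with one or two elements, $(U_i)_{i\in I}$ has a conditional density $p_I$ given $(U_i)_{i\notin I}$, and $\mathbb E\|p_I\|_q\le C$. The norm is that of $L^q([0,1]^I)$.

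By (A2), all finite-dimensional laws of $(U_i)$ have densities, so there are no ties. Write $c_\ell$ for the density of $(U_0,U_\ell)$, and set
$$G_\ell(t)=\mathbb P(U_0\le t,\,U_\ell\le t),\qquad \psi(t)=\sum_{\ell\ge1}\big(G_\ell(t)-t^2\big).$$

We begin with a fixed sorting level, as in [5].

**Proposition 3.1.** *Let $k$ be the nearest integer to $\beta n$, with $\beta\in(0,1)$. The statistic $\hat D_n^\beta$, computed with the true marginal, is bounded in probability. Moreover, $N_\ell/n\to\int_\beta^1G_\ell(1-\beta/s)\,ds$ in probability.*

Hence no critical values for $\hat D_n^\beta$ make both error probabilities vanish. In contrast, the jumps of the same curve give a consistent test whenever $G_\ell(t)>t^2$ on $(0,1)$ for some $\ell$.

The main theorems concern $m=o(n)$. They involve an exponent $\kappa\in(1,2]$, and a condition saying that low triples are rarer than low pairs.

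**(A3)** There is $\zeta\in(\kappa,3]$ such that, for all $t\in(0,1)$, distinct $h,i,j$, and $\ell\ne0$,
$$\mathbb P(U_h\le t,\,U_i\le t,\,U_j\le t)+\int_0^t\mathbb P(U_\ell\le t\mid U_0=x)^2\,dx\le Ct^\zeta .$$

**Theorem 3.2.** *Suppose that $\psi$ is regularly varying at $0$ with index $\kappa\in(1,2)$, and that (A3) holds. Choose $m_n=o(n)$ with $m_n\psi(m_n/n)\to\kappa+1$, so that $m_n=n^{\kappa/(\kappa+1)+o(1)}$. If $m/m_n\to\tau\in[0,\infty]$, then*
$$d_n(n-m)\to1-\exp(-\tau^{\kappa+1}).$$
*For $0<\tau<\infty$, the size of the close pair test tends to $0$ and its power tends to this limit.*

**Corollary 3.3.** *Let $(X_i)$ be a stationary Gaussian sequence whose correlations $\rho_\ell$ decay geometrically and whose spectral density has no zeros. Suppose that $\rho=\sup_{\ell\ge1}\rho_\ell$ is positive, and let $J$ be the number of lags attaining it. Then Theorem 3.2 applies with $\kappa=2/(1+\rho)$ and*
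$$m_n^{3+\rho}=\frac{3+\rho}{1+\rho}\left(\frac{1-\rho}{J^2(1+\rho)^3}\right)^{(1+\rho)/2}n^2\,(4\pi\log n)^\rho .$$
*For an AR(1) sequence with coefficient $\rho>0$, the close pair test may be replaced by the test that rejects when the curve has a jump of height at least $3/n$.*

When $\kappa=2$, close pairs also occur under $H_0$ at the threshold, and the profile changes.

**Theorem 3.4.** *Suppose that (A3) holds with $\kappa=2$ and that $c_\ell(x,y)\to\gamma_\ell$ as $x,y\to0$. Suppose also that $|c_\ell-1|\le a_\ell$ on a fixed square $(0,t_0]^2$, where $\sum_{\ell\ge1} a_\ell<\infty$. Define*
$$D(\lambda)=d_{\rm TV}\Big(\bigotimes_{\ell\ge1}{\rm Poi}(\gamma_\ell\lambda),\ \bigotimes_{\ell\ge1}{\rm Poi}(\lambda)\Big).$$
*If $m/n^{2/3}\to\tau<\infty$, then $d_n(n-m)\to D(\tau^3/3)$. For $\tau>0$, any finitely many $N_\ell$ converge jointly to independent Poisson variables with means $\gamma_\ell\tau^3/3$. If $m/n^{2/3}\to\infty$ and some $\gamma_\ell\ne1$, then $d_n(n-m)\to1$.*

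In both critical windows, therefore, the jump heights alone attain the limit of $d_n$. The theorems are proved in Sections 4–7 and the corollary in Section 8. Our last statement shows that $d_n(k)$ also limits tests that use the values.

**Lemma 3.5.** *Fix $n$, $k$ and the law of $(U_i)$. For a continuous cdf $F$, let $X^F=(F^{-1}(U_i))_{i\le n}$, and let $X^{F,0}$ be an iid sample from $F$. Every measurable $\varphi:\mathbb R^n\to[0,1]$ satisfies*
$$\inf_F\big\{\mathbb E\varphi(\mathsf T^kX^F)-\mathbb E\varphi(\mathsf T^kX^{F,0})\big\}\le d_n(k).$$

## 4 Stragglers and Ranks

### 4.1 What the ordering records

Let $Z_i(t)=\#\{h\le i:U_h\le t\}$, and let $R_i=Z_i(U_i)$ be the $i$-th sequential rank. Sequential ranks encode a permutation bijectively. Under $H_0$ they are therefore independent, with $R_i$ uniform on $\{1,\dots,i\}$. The next lemma restates the classical inversion table description [12].

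**Lemma 4.1.** *Let $y=\mathsf T^k(U_1,\dots,U_n)$. Then $y_1,\dots,y_j$ are the $j$ smallest of $U_1,\dots,U_{(k+j)\wedge n}$. The rank of $y_j$ among them is $R_{k+j}\wedge j$ if $j\le m$, and $j$ otherwise.*

*Proof.* After one iteration, the first $j<n$ entries are the previous first $j+1$ entries with their maximum removed. The first claim follows by induction on $k$, and it settles the case $j>m$.

Let $j\le m$. If $R_{k+j}<j$, the first claim gives $y_j=U_{k+j}$, with rank $R_{k+j}$. Otherwise $y_1,\dots,y_{j-1}$ are the $j-1$ smallest of $U_1,\dots,U_{k+j}$, so $y_j$ has rank $j$. ∎

Thus $\mathsf T^k\pi_n$ is determined by $(R_{k+j}\wedge j)_{j\le m}$, and $j\le m$ is a straggler exactly when $R_{k+j}<j$.

*Proof of Proposition 3.1.* The invariance principle for the sequential empirical process of a mixing sequence [3] gives
$$\Gamma_n:=\sup_{i\le n,\ t\in[0,1]}|Z_i(t)-it|=O_{\mathbb P}(\sqrt n).$$
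By Lemma 4.1, the running maximum at position $j$ is at most $t$ exactly when $Z_{(k+j)\wedge n}(t)-j\ge0$. The left side is within $\Gamma_n$ of $\chi(j)=((k+j)\wedge n)t-j$. This function is concave, has $\chi(0)=kt$, and vanishes at $j^*=\min\{kt/(1-t),nt\}$. Hence $|\chi(j)|\ge(k/n)|j-j^*|$. The curve at $t$ is therefore within $\Gamma_n/k+1/n$ of $j^*/n$. Up to a uniform $O(1/n)$, this is the limiting curve $\min\{\beta t/(1-t),t\}$ of [5].

Likewise, the condition $R_{k+j}<j$ agrees with $U_{k+j}<1-k/(k+j)$ unless the two sides of the latter are within $\Gamma_n/k$. Apply the ergodic theorem on each interval of a fine partition of the range of $s=(k+j)/n$. Since $G_\ell$ is continuous, the limit of $N_\ell/n$ follows. ∎

*Proof of Lemma 3.5.* We use a Ramsey argument of the kind applied to comparison algorithms in [15]. Colour each set of integers $z_1<\dots<z_n$ by the vector, indexed by permutations $\sigma$, of the numbers
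$$\int_{[0,1]^n}\varphi(z_{\sigma(1)}+v_1,\dots,z_{\sigma(n)}+v_n)\,dv,$$
rounded down to multiples of $\delta$. By Ramsey's theorem there is an infinite monochromatic set. Take $r$ of its elements, and let $F$ be uniform on the union of the corresponding intervals $[z,z+1]$.

As $r\to\infty$, the density of $(U_1,\dots,U_n)$ is approximated in $L^1$ by its averages over cubes of side $1/r$. So, up to $o(1)$ in total variation, the observations lie in distinct intervals and, given these intervals, have iid uniform offsets. Under both hypotheses, the mean of $\varphi$ is then within $\delta+o(1)$ of the mean of one fixed $[0,1]$-valued function of the partially sorted permutation. Let $r\to\infty$ and then $\delta\to0$. ∎

### 4.2 The corner process

Since $d_n$ is monotone, it will suffice to prove the theorems for $0<\tau<\infty$. Through Section 7 we work in this case and put $\varepsilon=2m/n$. Then $m=O(n^{2/3})$ and $m\varepsilon^\kappa=n^{o(1)}$. Consequently, for every fixed $r$,
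$$mL^r\varepsilon^\zeta\to0\qquad\text{and}\qquad n^r\sum_{\ell\ge L/2}b(\ell)\to0.\tag{1}$$

Fix $\theta\in(-1,1)$. For $1\le j\le m$ let $t_j=(j+\theta m)_+/n$, so that $t_j\le\varepsilon$. Define the *corner process* $Y=Y^\theta$ by
$$Y_j=U_{k+j}\ \text{ if }U_{k+j}\le t_j,\qquad Y_j=*\ \text{ otherwise}.$$
In the first case we call $j$ *marked*. Let $P^\theta$ be the law of $Y^\theta$, and let $Q^\theta$ be its law under $H_0$.

**Lemma 4.2.** *Let $\theta>0$. With probability tending to one, under either hypothesis, every index marked in $Y^{-\theta}$ is a straggler and every straggler is marked in $Y^\theta$.*

*Proof.* For $t\le\varepsilon$, the covariance of $\mathbf 1\{U_0\le t\}$ and $\mathbf 1\{U_\ell\le t\}$ is at most $\varepsilon\wedge b(\ell)$. Hence $\operatorname{Var}Z_i(t)=O(mL)$ for $i\le n$. Chebyshev's inequality on a finite grid, monotonicity in $t$, and $m\varepsilon=o(m)$ give
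$$\sup_{t\le\varepsilon}|Z_i(t)-nt|=o_{\mathbb P}(m),\qquad i\in\{k,n\}.$$
Suppose that both suprema are below $\theta m$. If $U_{k+j}>(j+\theta m)/n$, then $R_{k+j}\ge Z_k((j+\theta m)/n)>j$. If $U_{k+j}\le(j-\theta m)/n$, then $R_{k+j}\le Z_n((j-\theta m)/n)<j$. ∎

## 5 Poisson Approximation

Fix $\theta>0$. The ranks of the stragglers also depend on the low values that $Y$ does not record. Put $A_i=[0,\varepsilon]$ for $i\le k$ and $A_{k+j}=(t_j,\varepsilon]$ for $j\le m$, and collect these values in the point process
$$M=\sum_{i=1}^n\mathbf 1_{A_i}(U_i)\,\delta_{U_i}.$$
Its intensity is $\mu=\sum_i\mathbf 1_{A_i}$, which is at least $k$ on $[0,\varepsilon]$.

Since $t_j$ increases with $j$, a point of $M$ in $[0,t_j]$ comes from an index smaller than $k+j$. For marked $j$ we thus have
$$R_{k+j}=M([0,Y_j])+\#\{i\le j:\ i\text{ marked},\ Y_i\le Y_j\}.$$
By Lemmas 4.1 and 4.2, the partially sorted permutation equals a fixed function of $(M,Y)$ with probability tending to one.

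**Proposition 5.1.** *Let $\Pi$ be a Poisson process with intensity $\mu$, independent of $Y$. Then $d_{\rm TV}((M,Y),(\Pi,Y))\to0$.*

The proof uses only (A1) and (A2), so it applies under $H_0$ as well, with the same $\mu$. It follows that
$$d_n(k)\le d_{\rm TV}(P^\theta,Q^\theta)+o(1)\qquad\text{for every }\theta>0.\tag{2}$$

*Proof.* Fix a measurable function $f(\xi,y)$ with values in $[0,1]$. All bounds below are uniform in $f$.

*Interpolation.* For $s\in[0,1]$, obtain $\xi_s$ by keeping each point of $\xi$ independently with probability $s$. Let $\Pi_s$ be an independent Poisson process with intensity $(1-s)\mu$. Put $\Theta(s)=\mathbb Ef(M_s+\Pi_s,Y)$. We must bound $\Theta(1)-\Theta(0)$. Define
$$\Delta_x(\xi,y)=\mathbb E\big[f(\xi_s+\Pi_s+\delta_x,y)-f(\xi_s+\Pi_s,y)\big].$$
For a set $S$ of observation indices, let $(M^S,Y^S)$ be the result of erasing those observations: their points are removed from $M$ and their entries in $Y$ are set to $*$. Let $V$ be an independent uniform variable. Differentiating in the retention probability and in the Poisson intensity gives
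$$\Theta'(s)=\sum_{i=1}^n\mathbb E\Big[\mathbf 1_{A_i}(U_i)\Delta_{U_i}(M^{\{i\}},Y^{\{i\}})-\mathbf 1_{A_i}(V)\Delta_V(M,Y)\Big].\tag{3}$$
Here we used that $Y^{\{i\}}=Y$ when $U_i\in A_i$.

*Smoothing.* Let $\eta$ be a Poisson process with intensity measure $\nu$, and let $g$ be bounded. The Fock space isometry [13, Theorem 1.1] states that
$$\operatorname{Var}g(\eta)=\sum_{r\ge1}\frac1{r!}\int\big(\mathbb E\,\nabla_{x_1}\cdots\nabla_{x_r}g(\eta)\big)^2\,d\nu^{\otimes r},$$
where $\nabla_xg(\eta)=g(\eta+\delta_x)-g(\eta)$. Apply it to $\eta=\Pi_s$, with $g(\eta)$ the average of $f(\xi_s+\eta,y)$ over the thinning. Then $\Delta_x(\xi,y)=\mathbb E\nabla_xg$ and $\Delta_x(\xi+\delta_z,y)-\Delta_x(\xi,y)=s\,\mathbb E\nabla_x\nabla_zg$. The terms $r=1$ and $r=2$ yield, for all $\xi$ and $y$,
$$\int_0^\varepsilon\Delta_x(\xi,y)^2\,dx\le\frac1{(1-s)k},\tag{4}$$
$$\int_0^\varepsilon\!\!\int_0^\varepsilon\big(\Delta_x(\xi+\delta_z,y)-\Delta_x(\xi,y)\big)^2\,dx\,dz\le\frac2{(1-s)^2k^2}.\tag{5}$$

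*Local dependence.* Fix $i$ and let $S=\{h:|h-i|\le L\}$. By (A1), $(U_i,M^S,Y^S)$ and $(V,M^S,Y^S)$ are within $3b(L)$ in total variation. If both terms in the $i$-th summand of (3) are evaluated at $(M^S,Y^S)$, their difference is therefore $O(b(L))$.

We now restore the erased observations one at a time: those in $S\setminus\{i\}$ in the first term, and all of $S$ in the second. Write $W=U_i$ in the first term and $W=V$ in the second. When restoring $U_h$, condition on all observations other than $W$ and $U_h$. This fixes the current state $(\xi,y)$. Let $p$ be the conditional density of $(W,U_h)$, restricted to $[0,\varepsilon]^2$. By (A2) and Hölder's inequality,
$$\mathbb E\|p\|_2\le C\varepsilon^{1-2/q}.$$
Restoring $U_h$ can change the state in two ways.

- It may add the point $U_h$ to $\xi$. By (5) and Cauchy–Schwarz, this changes the conditional mean by at most $\sqrt2\,\|p\|_2/((1-s)k)$.
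- If $h>k$, it may instead change one entry of $y$. Apply (4) to both states for each value $z$ of $U_h$, and integrate over $z\le\varepsilon$. The change is at most $2\sqrt\varepsilon\,\|p\|_2/\sqrt{(1-s)k}$.

There are $O(nL)$ pairs $(i,h)$, and $O(mL)$ of them have $h>k$. Hence
$$|\Theta'(s)|\le Cnb(L)+CL\varepsilon^{1-2/q}\left(\frac1{1-s}+\frac{m\sqrt{\varepsilon/n}}{\sqrt{1-s}}\right).$$
Here $m\sqrt{\varepsilon/n}=O(1)$, because $m=O(n^{2/3})$. Use this bound for $s\le1-n^{-2}$, and the trivial bound $|\Theta'|\le2n$ for larger $s$. We obtain
$$|\Theta(1)-\Theta(0)|\le CL\varepsilon^{1-2/q}\log n+o(1)\to0.\qquad∎$$

## 6 The Likelihood Ratio of the Corner Process

Fix $\theta\in(-1,1)$ and omit it from the notation. Put $g_\ell(x)=\mathbb P(U_\ell\le\varepsilon\mid U_0=x)$. By (A3), Cauchy–Schwarz and $\zeta\le3$,
$$\int_0^\varepsilon(g_\ell+\varepsilon)(g_{\ell'}+\varepsilon)\,dx\le C\varepsilon^\zeta\qquad(\ell,\ell'\ne0).\tag{6}$$

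### 6.1 Only the latest mark matters

Let $K_j$ be the conditional law of $Y_j$ given $Y_1,\dots,Y_{j-1}$ under $P$. We define a simpler law $\tilde P$ through kernels $\tilde K_j$. If none of the previous $L$ indices is marked, $\tilde K_j$ has density $1$ on $[0,t_j]$. If the latest mark is at $j-\ell$ with $\ell\le L$, it has density $c_\ell(Y_{j-\ell},\cdot)$ on $[0,t_j]$. In both cases the remaining mass is placed at $*$. Indices below $1$ count as unmarked.

**Lemma 6.1.** $d_{\rm TV}(P,\tilde P)\to0$.

*Proof.* Let $h_j=1-\int\sqrt{dK_j\,d\tilde K_j}$, a function of $Y_1,\dots,Y_{j-1}$. It is at most the $L^1$ distance between the densities of the two kernels on $[0,t_j]$. We first show that, under $P$,
$$\mathbb Eh_j\le CL^2\varepsilon^\zeta+CL\,b(L/2).\tag{7}$$

*Case I: the latest mark is at $j-\ell$, with $\ell\le L$.* Let $\nu_1$ be the law of $(Y_1,\dots,Y_j)$ restricted to the event that this case occurs and $j$ is marked. Define $\nu_2$ in the same way, with $Y_j$ drawn from $\tilde K_j$. The contribution to $\mathbb Eh_j$ is at most the variation norm $\|\nu_1-\nu_2\|$.

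We compare both measures with a product measure $\nu$. Under $\nu$, the entries before $j-2L$ have their original law, the pair $(Y_{j-\ell},Y_j)$ has density $c_\ell$ on $[0,t_{j-\ell}]\times[0,t_j]$, and all other entries are $*$. Decoupling the pair from the entries before $j-2L$ costs $O(b(L))$. The only other discrepancy comes from the event that $j-\ell$, $j$ and a third index in $[j-2L,j]$ are all marked.

For $\nu_1$, this event has probability $O(L\varepsilon^\zeta)$ by (A3). For $\nu_2$, the last observation is drawn from $c_\ell(Y_{j-\ell},\cdot)$, conditionally independently of the others. The probability is then at most a sum of $2L$ integrals $\int_0^\varepsilon g_\ell g_{\ell'}$, which is $O(L\varepsilon^\zeta)$ by (6). Summing over $\ell\le L$ gives a contribution within (7).

*Case II: none of the previous $L$ indices is marked.* Let $\mathcal F=\sigma(Y_i:i<j-L)$. Let $E'$ and $E''$ be the events that there is no mark in $[j-L,j-L/2)$ and in $[j-L/2,j)$, respectively. Put
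$$a=\mathbb P(E'\cap E''\mid\mathcal F),\qquad\phi(x)\,dx=\mathbb P(U_{k+j}\in dx,\ E'\cap E''\mid\mathcal F).$$
In this case $K_j$ has density $\phi/a$ on $[0,t_j]$. The corresponding value $h$ of $h_j$ is $\mathcal F$-measurable, and the contribution to $\mathbb Eh_j$ is $\mathbb E[ah]$.

In both $\phi$ and $a$, write $\mathbf 1_{E'\cap E''}=\mathbf 1_{E'}-\mathbf 1_{E'\setminus E''}$. The two terms involving $E'$ differ by $O(b(L/2))$ in expected $L^1$ norm, because $\mathcal F$ and $E'$ involve only indices before $j-L/2$. Bound the two other terms by enlarging $E'\setminus E''$ to the complement of $E''$. They then involve only indices from $j-L/2$ onward, so removing the conditioning on $\mathcal F$ costs another $O(b(L/2))$. A union bound now gives
$$|\phi-a|\le w+e,\qquad w(x)=\sum_{\ell=1}^L\big(g_{-\ell}(x)+\varepsilon\big),$$
where $e\ge0$ is random and $\mathbb E\int_0^1e\le Cb(L/2)$. By (6), $\int_0^\varepsilon w^2\le CL^2\varepsilon^\zeta$.

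If $a\ge1/2$, apply the inequality $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$ to the densities and to the atoms at $*$. This gives $h\le C\int_0^\varepsilon(w^2+e)$. If $a<1/2$, use $ah\le\int_0^\varepsilon(w+e)$, together with
$$\mathbb P(a<1/2)\le2\,\mathbb E(1-a)\le2L\varepsilon\le2w(x).$$
Altogether $\mathbb E[ah]\le C\int_0^\varepsilon w^2+Cb(L/2)$, which completes the proof of (7).

By (1) and (7), $\sum_jh_j\to0$ in $P$-probability. We finish with a stopping argument from the theory of Hellinger processes [11]. Fix $\delta\in(0,1)$. Let $P'$ use the kernel $\tilde K_j$ while $h_1+\dots+h_j\le\delta$, and $K_j$ afterwards. By backward induction on $j$, we have $\int\sqrt{dP\,dP'}\ge1-\delta$, so $d_{\rm TV}(P,P')\le\sqrt{2\delta}$. The laws $P'$ and $\tilde P$ agree on the event $\{\sum_jh_j\le\delta\}$. Therefore
$$d_{\rm TV}(P,\tilde P)\le2\sqrt{2\delta}+P\Big(\sum_jh_j>\delta\Big),$$
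and the lemma follows. ∎

### 6.2 An expansion under the null hypothesis

**Lemma 6.2.** *Let $\Lambda_n=\sum_{j\le m}\psi(t_j)$. Under $Q$,*
$$\frac{d\tilde P}{dQ}=\exp\big(-\Lambda_n+o_{\mathbb P}(1)\big)\prod c_{j-i}(Y_i,Y_j),$$
*where the product runs over successive marks $i<j$ with $j-i\le L$.*

*Proof.* Consider the pairs $(i,j)$ with $i$ marked and $i<j\le(i+L)\wedge m$. For these put
$$u_{ij}=\int_0^{t_j}c_{j-i}(Y_i,x)\,dx\le g_{j-i}(Y_i).$$
The likelihood ratio is the stated product times the factors $(1-u_{ij})/(1-t_j)$, taken over those pairs with no mark in $(i,j]$.

The entries of $Y$ are independent under $Q$. By (6), the sum of $u_{ij}^2+t_j^2$ over all pairs has mean $O(mL\varepsilon^\zeta)$. The sum of $u_{ij}+t_j$ over pairs that do have a mark in $(i,j]$ has mean at most
$$mL\cdot L\varepsilon\,\max_{\ell\le L}\int_0^\varepsilon(g_\ell+\varepsilon)\,dx=O(mL^2\varepsilon^\zeta).$$
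Both means tend to zero. The logarithm of the product of the extra factors is thus $-S+o_{\mathbb P}(1)$, where $S=\sum(u_{ij}-t_j)$ runs over all pairs.

Grouped by $i$, the terms of $S$ are independent, so (6) gives $\operatorname{Var}S=O(mL^2\varepsilon^\zeta)\to0$. Finally,
$$\mathbb ES=\sum_{\ell\le L}\ \sum_{i\le m-\ell}\big(\mathbb P(U_0\le t_i,\,U_\ell\le t_{i+\ell})-t_it_{i+\ell}\big),$$
where the probability refers to the dependent sequence. Replacing $t_{i+\ell}$ by $t_i$ and extending the inner sum to $i\le m$ costs $O(L^2\varepsilon)$. Adding the lags $\ell>L$ costs $o(1)$ by (1). Hence $\mathbb ES=\Lambda_n+o(1)$. ∎

## 7 Analyzing the Total Variation Distance

By Lemma 6.1,
$$d_{\rm TV}(P^\theta,Q^\theta)=\mathbb E_Q\big(1-d\tilde P/dQ\big)_++o(1).\tag{8}$$

*Proof of Theorem 3.2.* Let $0<\tau<\infty$. Then $m\psi(m/n)\to(\kappa+1)\tau^{\kappa+1}$. By the uniform convergence theorem [4, Theorem 1.5.2], $\psi(ut)/\psi(t)\to u^\kappa$ uniformly in $u\in(0,2]$ as $t\to0$. Hence
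$$\Lambda_n\to\Lambda(\theta):=(\kappa+1)\tau^{\kappa+1}\int_0^1(u+\theta)_+^\kappa\,du.$$
This function is continuous, and $\Lambda(0)=\tau^{\kappa+1}$.

Let $B$ be the event that no two marks are within distance $L$. Since $\kappa<2$, we have $Q(B^c)\le mL\varepsilon^2\to0$. Lemma 6.2 then shows that $d\tilde P/dQ\to e^{-\Lambda(\theta)}$ in $Q$-probability. Combining (2) and (8), and letting $\theta\downarrow0$, gives
$$\limsup_n d_n(n-m)\le1-\exp(-\tau^{\kappa+1}).$$

On $B$, the likelihood ratio is at most $(1-\varepsilon)^{-L|Y|}$, where $|Y|$ is the number of marks. Under $Q$, the second moment of this bound is at most $\exp(CmL\varepsilon^2)$, which stays bounded. Uniform integrability and Lemma 6.1 give $P^\theta(B)\to e^{-\Lambda(\theta)}$.

By Lemma 4.2, the power of the close pair test lies between $P^{-\theta}(B^c)-o(1)$ and $P^\theta(B^c)+o(1)$ for every $\theta>0$. Its size is at most $Q^\theta(B^c)+o(1)$. Letting $\theta\downarrow0$ proves the claims about the test, and with them the matching lower bound on $d_n$. The cases $\tau=0$ and $\tau=\infty$ follow by monotonicity. ∎

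*Proof of Theorem 3.4.* Let $D_r$ be defined like $D$, using only the lags $\ell\le r$. Then $0\le D(\lambda)-D_r(\lambda)\le\lambda\sum_{\ell>r}a_\ell$, so $D$ is continuous. Also $D(0)=0$, and $D(\lambda)\to1$ as $\lambda\to\infty$ if some $\gamma_\ell\ne1$. By monotonicity it remains to treat $0<\tau<\infty$.

In that case
$$\sum_{j\le m}t_j^2\to\lambda_\theta:=\tau^3\int_0^1(u+\theta)_+^2\,du,$$
and dominated convergence gives $\Lambda_n\to\lambda_\theta\sum_\ell(\gamma_\ell-1)$.

Let $N_\ell^\theta$ count the pairs of marks at distance $\ell$. Under $Q$, the indicator of such a pair is independent of all pairs that share no index with it. The Chen–Stein process bound [1, Theorem 2], whose error here is $O(r^2m\varepsilon^3)$, shows that $N_1^\theta,\dots,N_r^\theta$ converge to independent ${\rm Poi}(\lambda_\theta)$ variables $\xi_1,\dots,\xi_r$.

Outside an event of probability $O(mL^2\varepsilon^3)$, any two marks within distance $L$ are successive. In the product of Lemma 6.2, the sum of $|c_{j-i}(Y_i,Y_j)-1|$ over lags above $r$ has mean at most $m\varepsilon^2\sum_{\ell>r}a_\ell$. This is small for large $r$, uniformly in $n$. Hence, jointly with the counts,
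$$\frac{d\tilde P}{dQ}\ \Rightarrow\ \prod_{\ell\ge1}\gamma_\ell^{\xi_\ell}\,e^{-\lambda_\theta(\gamma_\ell-1)},$$
with the convention $0^0=1$. The partial products have mean one and second moments at most $\exp(\lambda_\theta\sum_\ell a_\ell^2)$. So the limit has mean one, and it is the likelihood ratio of the two measures that define $D(\lambda_\theta)$. By (2) and (8), letting $\theta\downarrow0$, we get $\limsup d_n(n-m)\le D(\tau^3/3)$.

Le Cam's third lemma and Lemma 6.1 show that, under $P^\theta$, the counts converge to independent ${\rm Poi}(\gamma_\ell\lambda_\theta)$ variables. By Lemma 4.2, $N_\ell^{-\theta}\le N_\ell\le N_\ell^\theta$ for all $\ell$ with probability tending to one. Letting $\theta\downarrow0$ identifies the limit of $(N_1,\dots,N_r)$ under both hypotheses. Thus $\liminf d_n(n-m)\ge D_r(\tau^3/3)$ for every $r$, which completes the proof. ∎

## 8 Examples

We check the assumptions for the two classes of sequences mentioned in [5, Section 7].

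### Example 1: Gaussian sequences

This example proves Corollary 3.3. We may take the $X_i$ to be standard normal. Since the spectral density is continuous and positive, all covariance matrices have their spectra in a fixed interval $[v,C]$ with $0<v<1$. In particular, $|\rho_\ell|\le1-v$ for $\ell\ne0$.

For (A1), take finitely many variables on each side of a gap of length $\ell$. Their covariance matrix differs from its block diagonal part by at most $(2\sum_{h\ge\ell}h\rho_h^2)^{1/2}$ in Frobenius norm. The formula for Gaussian relative entropy and Pinsker's inequality bound $b(\ell)$ by a constant times this quantity.

For (A2), let $\Sigma$ be the covariance matrix of $(X_i)_{i\in I}$. Given the other variables, this vector has law $N(z,V)$, where $z\sim N(0,\Sigma-V)$ and $v\,{\rm Id}\le V\le\Sigma\le(2-v)\,{\rm Id}$. Choose $q>2$ whose conjugate exponent $q'$ exceeds $2-v$. After the change of variables, $p_I$ is the density of $N(z,V)$ with respect to $N(0,{\rm Id})$. Completing the square gives
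$$\|p_I\|_q\le C\exp\big(\tfrac12z^\top(q'\,{\rm Id}-V)^{-1}z\big).$$
The exponential has mean $\big(\det(q'\,{\rm Id}-V)/\det(q'\,{\rm Id}-\Sigma)\big)^{1/2}$, which is bounded uniformly in $I$.

For (A3), consider $r$ jointly Gaussian standard variables whose average pairwise correlation is at most $\bar\rho\ge0$. A tail bound for their sum shows that all of them lie below the $t$-quantile with probability at most
$$t^{\,r/(1+(r-1)\bar\rho)+o(1)}.\tag{9}$$
The integral in (A3) is such a probability for $X_0$, $X_\ell$ and a copy of $X_\ell$ that is conditionally independent given $X_0$. The three correlations are $\rho_\ell,\rho_\ell,\rho_\ell^2$, and their average is at most $\rho$. Thus (A3) holds for any $\zeta$ with
$$\frac2{1+\rho}<\zeta<\frac3{1+2\rho},$$
and this interval is nonempty because $\rho<1$.

At a lag with $\rho_\ell=\rho$, the bivariate normal tail expansion [14] reads
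$$G_\ell(t)\sim(1+\rho)^{3/2}(1-\rho)^{-1/2}\,\big(4\pi\log(1/t)\big)^{-\rho/(1+\rho)}\,t^{2/(1+\rho)}.$$
The other correlations are bounded above by some $\bar\rho\in[0,\rho)$. Their lags are negligible in $\psi(t)$, by (9) for $\ell\le\log^2(1/t)$ and by (A1) for larger $\ell$. Hence $\psi(t)$ is asymptotic to $J$ times the last display. Solving $m_n\psi(m_n/n)\to\kappa+1$, with $\log(n/m_n)\sim(\log n)/(\kappa+1)$, gives the stated $m_n$.

For an AR(1) sequence with positive coefficient, only lag $1$ attains $\rho$. By (9) and Lemma 4.2, $N_2+\dots+N_L=0$ with probability tending to one in the critical window. The event $N_1>0$ is exactly the event that the curve has a jump of height at least $3/n$. ∎

### Example 2: Hidden Markov sequences

Let $(S_i)$ be a stationary, irreducible, aperiodic Markov chain on a finite set, with stationary probabilities $\omega_s$. Given the chain, let the $X_i$ be independent with continuous cdfs $F_{S_i}$. Since $F=\sum_s\omega_sF_s$, the conditional law of $U_i$ given $S_i=s$ has a density $w_s\le1/\omega_s$. Assume that the limits $w_s(0+)$ exist.

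Assumption (A1) is inherited from the chain. The densities are bounded given the chain, so (A2) holds, and (A3) holds with $\zeta=3$. Moreover, $c_\ell(x,y)=\mathbb E[w_{S_0}(x)w_{S_\ell}(y)]$ tends to $1$ uniformly and geometrically fast in $\ell$. Theorem 3.4 therefore applies with
$$\gamma_\ell=\mathbb E\big[w_{S_0}(0+)\,w_{S_\ell}(0+)\big].$$
If the $F_s$ are distinct normal laws, one state $s$ dominates the lower tail, and $\gamma_\ell=\mathbb P(S_\ell=s\mid S_0=s)/\omega_s$. Unless all these numbers equal $1$, the threshold is $n-k\asymp n^{2/3}$. The profile depends only on the return probabilities of that one state.

## 9 Discussion and Concluding Remarks

For the sequences treated here, bubble sort keeps enough evidence for a consistent test until about $n^{\kappa/(\kappa+1)}$ iterations remain. In the critical window, that evidence lies in the close pairs of stragglers, which can be read from the empirical bubble sort curve. Together with Proposition 3.1, this indicates that the weak performance reported in [5] on autoregressive and hidden Markov data comes from the supremum statistic, and not from a lack of information in the curve. Sorting from right to left gives the same results with the upper tail in place of the lower tail.

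Our upper bounds cover all tests when the marginal is unknown. When it is known, the order statistics supply further information that sorting never alters, and we have not analyzed their joint law with the ordering.

Two other cases remain open. If all $\gamma_\ell$ equal $1$, Theorem 3.4 shows that the dependence is already forgotten on the scale $n^{2/3}$, but it does not locate the threshold. For long-memory sequences (A1) fails, and distant pairs of stragglers may then matter.

## References

[1] R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* 17 (1989).

[2] A. D. Barbour and T. C. Brown, Stein's method and point process approximation, *Stochastic Process. Appl.* 43 (1992).

[3] I. Berkes and W. Philipp, An almost sure invariance principle for the empirical distribution function of mixing random variables, *Z. Wahrsch. Verw. Gebiete* 41 (1977).

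[4] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[5] K. Bisewski, H. M. Jansen and Y. Nazarathy, Nonparametric testing via partial sorting, arXiv:2210.14546.

[6] C. Defant, Permutons from Demazure products, arXiv:2505.15630.

[7] M. Falk, A. Khorrami Chokami and S. A. Padoan, Records for time-dependent stationary Gaussian sequences, *J. Appl. Probab.* 57 (2020).

[8] F. G. Foster and A. Stuart, Distribution-free tests in time-series based on the breaking of records, *J. Roy. Statist. Soc. B* 16 (1954).

[9] Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.

[10] S. Jiao, Y. Wu and J. Xu, The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions, arXiv:2503.14619.

[11] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev, On the variation distance for probability measures defined on a filtered space, *Probab. Theory Related Fields* 71 (1986).

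[12] D. E. Knuth, *The Art of Computer Programming*, Vol. 3, 2nd ed., Addison-Wesley, 1998.

[13] G. Last and M. D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities, *Probab. Theory Related Fields* 150 (2011).

[14] A. W. Ledford and J. A. Tawn, Statistics for near independence in multivariate extreme values, *Biometrika* 83 (1996).

[15] S. Moran, M. Snir and U. Manber, Applications of Ramsey's theorem to decision tree complexity, *J. ACM* 32 (1985).
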